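# One Missing Edge Can Make Natural Policy Gradient with Bayesian Network Policies Doubly Exponentially Slow

Claude

*Autonomous unpublished manuscript*

**Keywords:** natural policy gradient, Bayesian network, Markov potential games, lower bounds

## Summary

We ask how the running time of natural policy gradient (NPG) with Bayesian network (BN) policies depends on the directed acyclic graph (DAG), when nothing is assumed about advantage gaps or action probabilities. We consider exact, unregularized NPG with uniform initialization and bounded step sizes, in one-state cooperative games with $n$ binary-action agents. On the fully connected DAG, $O(n)$ iterations of unit normalized step size reach constant accuracy. Deleting one edge can make the time doubly exponential in $n$, and deleting at most $n$ edges can make it triply exponential.

## Contribution(s)

1. A game and a DAG with one missing edge on which the Nash gap exceeds an absolute constant at each of the first $2^{\Omega(2^n/n)}$ iterations. The rewards lie in $[0,1]$ and use exponentially many bits.

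   *Context:* The bound of Chen et al. (2026) assumes an advantage gap and a floor on action probabilities, and it is weakest at the largest in-degree.

2. For every large $L\le n$, a game with rewards in $\{0,1\}$ on which the Nash gap exceeds an absolute constant at each of the first $2^{2^{2^{\Omega(L)}}}$ iterations. The DAG can be chosen with at most $L$ missing edges, or with in-degree at most $L$.

   *Context:* For product policies, Anagnostides et al. (2026) prove an exponential lower bound for multiplicative weights and a doubly exponential one for fictitious play. Both need an accuracy that vanishes with the size of the game.

## Abstract

We prove lower bounds for exact, unregularized natural policy gradient with tabular softmax Bayesian network policies, started at the uniform policy. They hold in one-state cooperative games with $n$ binary-action agents, for every step-size schedule bounded by $1-\gamma$. On the fully connected DAG, step size $1-\gamma$ gives normalized optimality gap $\epsilon$ within $2n/\epsilon$ iterations. After one suitable edge is deleted, the Nash gap can stay above an absolute constant for $2^{\Omega(2^n/n)}$ iterations. After at most $n$ suitable edges are deleted, it can do so for $2^{2^{2^{\Omega(n)}}}$ iterations, even with rewards in $\{0,1\}$. It follows that the constant in any $O(1/K)$ guarantee valid for all such games and all DAGs is at least triply exponential in the maximum in-degree.

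## 1 Introduction

A BN policy lets each agent condition its action on the actions of its parents in a DAG. Chen et al. (2026) analyze NPG for these policies (BN-NPG) in Markov potential games. They bound the Nash gap, averaged over $K$ iterations, by $O(1/(K\delta\nu^{\kappa+1}))$. Here $\kappa$ is the maximum in-degree, $\delta$ is an assumed advantage gap, and $\nu$ is an assumed floor on all action probabilities along the run.

One would like a bound in terms of the DAG and the size of the game alone. Their analysis suggests a cost exponential in $\kappa$. The single-agent theory suggests instead that nearly complete DAGs are fast. We show that both expectations fail for the unregularized update from the uniform policy, already in one-state cooperative games with binary actions.

| DAG | Rewards | Iterations to reach a small constant Nash gap |
|---|---|---|
| Fully connected | Any in $[0,1]$ | $O(n)$ at step size $1-\gamma$ (Proposition 1) |
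| One suitable edge missing | Some in $[0,1]$ | At least $2^{\Omega(2^n/n)}$ (Theorem 1) |
| At most $n$ suitable edges missing | Some in $\{0,1\}$ | At least $2^{2^{2^{\Omega(n)}}}$ (Theorem 2) |

Each hard game works for all schedules with step sizes at most $1-\gamma$. The gap is large at every iteration up to the stated time, so the bounds apply to the best iterate, the last iterate and the averaged gap. Expressiveness plays no role, since every DAG can represent an optimal deterministic policy in these games.

The constructions exploit the cancellation behind the closed-form update of Chen et al. (2026). The Fisher pseudo-inverse removes the probability of the parent actions, so a table entry learns at full speed however rarely it is reached. When an edge is missing, several histories share one entry. The likeliest of them controls the entry, while the others only read it. This one-way influence lets an oscillation run in parts of the policy that are almost never played, and a single deviating agent can profit from it.

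## 2 Related work

**Upper bounds for natural policy gradient.** Agarwal et al. (2021) prove an $O(1/K)$ rate for a single agent. For product policies in Markov potential games, the unregularized rates of Zhang et al. (2022) and Sun et al. (2023) contain constants that depend on the trajectory. Chen & Zhang (2023) analyze ordinary policy gradient with BN policies, and Chen et al. (2026) treat NPG. Proposition 1 serves only as a baseline: it is the argument of Agarwal et al., applied to the sequential view of a cooperative game used by Ye et al. (2023).

**Lower bounds in potential games.** The closest work is Anagnostides et al. (2026). They show that follow-the-regularized-leader, which includes product-policy NPG in one-state games, can need $2^{\Omega(m\log m)}$ iterations in $m\times m$ potential games at accuracy $1/\mathrm{poly}(m)$. For fictitious play with $n$ binary-action players they obtain $2^{\Omega(2^n)}$ at accuracy $2^{-n}$. Both bounds are singly exponential in a power of the size of the reward table. Theorem 2 is doubly exponential in such a power and holds at constant accuracy. Their results cover many regularizers, whereas ours concern BN-NPG.

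**Borrowed ideas.** Lin et al. (2026) prove that simultaneous regret matching can keep a positive Nash gap forever in a common-payoff game. They use actions that are profitable now but unprofitable cumulatively, an idea they trace to work of Anagnostides et al. on continuous-time dynamics. They also use identical copies of a player to realize polynomial payoffs. We use both devices. Their oscillation relies on the update rule of regret matching, so we need different sources of oscillation. One of ours iterates a Chebyshev polynomial, as in Nesterov's Chebyshev–Rosenbrock function (see Jarre, 2013). We obtain Boolean rewards through jointly controlled lotteries (Aumann & Maschler, 1995).

## 3 Preliminaries

We consider a single state, a discount factor $\gamma\in(0,1)$, and $n$ agents with actions in $\{0,1\}$ and a common reward $r:\{0,1\}^n\to[0,1]$. This is a Markov potential game with potential $r$, and state exploration is automatic.

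**Bayesian network policy.** Let $G$ be a DAG on $[n]$ whose edges go from lower to higher indices. A pair $(i,j)$ with $i<j$ is a *missing edge* if it is not an edge of $G$. With $\mathcal P^i$ the parent set of agent $i$ and $\sigma(x)=1/(1+e^{-x})$, the tabular softmax policy is

$$\pi(a)=\prod_i\pi_i(a_i\mid a_{\mathcal P^i}),\qquad \pi_i(1\mid a_{\mathcal P^i})=\sigma(\theta_i(a_{\mathcal P^i})).$$

We call $(G,r)$ an *instance*. It has *$p$-bit rewards* if all values of $r$ are multiples of $2^{-p}$.

**Definition 1 (Normalized Nash gap).** Let $\bar r(\pi)=\mathbb E_\pi[r]$ and

$$\mathrm{gap}(\pi)=\max_{i,\pi_i'}\ \bar r(\pi_i',\pi_{-i})-\bar r(\pi).$$

This is $1-\gamma$ times the NE-gap of Chen et al. (2026). It is at most the normalized optimality gap $\max r-\bar r(\pi)$.

Write $h_k=\eta_k/(1-\gamma)$ for the normalized step size and $\mathbb E_k$ for expectation under $\pi^k$. In logit form, the BN-NPG update (Chen et al., 2026, Eq. (4)) from the uniform policy is

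$$\theta_i^{k+1}(a_{\mathcal P^i})=\theta_i^k(a_{\mathcal P^i})+h_k\big(\mathbb E_k[r\mid a_{\mathcal P^i},a_i=1]-\mathbb E_k[r\mid a_{\mathcal P^i},a_i=0]\big),\qquad\theta^0=0.\tag{1}$$

A schedule is *admissible* if $0<h_k\le1$ for all $k$. This includes the step size $\eta=(1-\gamma)^2/(6\sqrt n)$ that their Theorem 1 prescribes here. The elapsed time is $t_k=\sum_{k'<k}h_{k'}\le k$.

**Definition 2 (Hard instance).** An instance is *$c$-hard on* a set $\mathcal T\subseteq[0,\infty)$ if, for every admissible schedule, $\mathrm{gap}(\pi^k)\ge c$ whenever $t_k\in\mathcal T$.

**Notations.** Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\asymp$ are absolute. The absolute constants $c,C>0$ may differ between statements. We write $I\prec z$ when the string $I$ is a proper prefix of $z$, possibly empty.

## 4 Tabular BN natural policy gradient near the fully connected DAG

Suppose that no edge is missing among the first $\ell$ agents. We call them *selectors*. For a string $z$ of length at most $\ell$, let $\pi^k(z)$ be the probability that play begins with $z$, and define

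$$U_z^k=\mathbb E_k[r\mid z],\qquad S_z^K=\sum_{k<K}h_kU_z^k,\qquad W^K=\sum_{k<K}\max_{|z|=\ell}|U_z^{k+1}-U_z^k|.$$

The selectors behave like one exponential-weights learner, up to corrections controlled by $W^K$.

**Lemma 1.** For every admissible schedule there are numbers $\Lambda_I^K$ such that, for all $|z|\le\ell$,

$$\log\pi^K(z)=-|z|\log2+S_z^K-S_\emptyset^K-\sum_{I\prec z}\Lambda_I^K,\tag{2}$$

$$0\le\Lambda_I^K\le\min\Big\{1+W^K,\ \sum_{k<K}h_k(U_{I1}^k-U_{I0}^k)^2\Big\}.\tag{3}$$

Consequently, for every nonempty $\mathcal B\subseteq\{0,1\}^\ell$,

$$\frac{\pi^K(\mathcal B)}{\pi^K(z)}\le\exp\Big(\max_{z'\in\mathcal B}S_{z'}^K-S_z^K+|z|(2+W^K)\Big).\tag{4}$$

On the fully connected DAG we may take $\ell=n$, which gives $W^K=0$.

**Proposition 1.** On the fully connected DAG, with any admissible schedule, $\bar r(\pi^k)$ is nondecreasing and $\sum_kh_k(\max r-\bar r(\pi^k))\le2n$. In particular, $\max r-\bar r(\pi^K)\le2n/t_K$.

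Both statements are proved in Appendix A.

### 4.1 Deleting a single edge

**Theorem 1 (One missing edge).** *There are constants $c,C>0$ with the following property. Let $G$ be the DAG on $[n]$ whose only missing edge is $(i,i+m)$, where $m\ge C$ and $i+m\le n-C$. There is a reward $r:\{0,1\}^n\to[0,1]$ such that update (1), with any admissible schedule, satisfies*

$$\mathrm{gap}(\pi^k)\ge c\qquad\text{for all }\ 0\le k\le2^{c2^m/m}.$$

Taking $i=1$ and $m=n-O(1)$ gives $2^{\Omega(2^n/n)}$ iterations. For large $n$, the theorem gives $2^{2^{\Omega(n)}}$ for at least 99% of the choices of the deleted edge.

In the construction, the agents between the two endpoints choose one of exponentially many messages. The endpoint with the missing parent keeps one table entry per message. We make each entry rise once and then fall, on a time scale of its own. At every time after a constant initial period, some entry is near its peak and one agent can profit by steering play to it. Averaged over the past, that deviation loses, so NPG keeps its probability small. Appendix B turns this into the following lemma and deduces the theorem.

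**Lemma 2.** There are constants $c,C>0$ such that, for all integers $d\ge2$ and $m\ge d+\lceil\log_2d\rceil+C$, some instance is $c$-hard on $[0,2^{2^d}]$ and has at most $m+C$ agents, the single missing edge $(1,1+m)$, and $O(2^d)$-bit rewards.

**Remark 4.1 (Relation to the assumptions of Chen et al.).** Our games do not satisfy their Assumptions 2 and 3 together, and no game in our setting does. Under their Assumption 2, the reward difference in (1) is a continuous function of $\theta$ that avoids $(-\delta,\delta)$, so it has a fixed sign. At a constant step size the logit then diverges, contradicting the probability floor of Assumption 3. Some weakening of these assumptions is therefore needed, and our theorems limit what can hold when they are dropped.

## 5 Extension to more missing edges and Boolean rewards

Theorem 1 writes its time scales into very small reward differences. With more missing edges, the dynamics can generate much longer time scales from Boolean rewards.

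**Theorem 2 (Boolean rewards).** *There are constants $c,C>0$ with the following property. For all integers $n\ge L\ge C$, there are a reward $r:\{0,1\}^n\to\{0,1\}$ and a DAG with at most $L$ missing edges such that update (1), with any admissible schedule, satisfies*

$$\mathrm{gap}(\pi^k)\ge c\qquad\text{for all }\ 0\le k\le2^{2^{2^{cL}}}.$$

*The same statement holds with "at most $L$ missing edges" replaced by "maximum in-degree at most $L$".*

The proof stores a chain of about $N$ variables in the tables of four agents, addressed by $O(\log N)$ selectors. Each variable reads an earlier one and has almost no influence on it. The first two variables produce a signal of order $1/\log t$. Each of the next $N$ applies the angle-doubling map $\cos\varphi\mapsto\cos2\varphi$. The output oscillates rapidly on the scale of $\log t$ as long as $\log t\le2^{N/3}$, and two deviations take turns being profitable.

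**Lemma 3.** There is a constant $C$ such that, for every sufficiently large power of two $N$, some instance is $\frac1{100}$-hard on $[e^{CN},\exp(2^{N/3})]$ and has $O(\log N)$ agents, $O(\log N)$ missing edges and $O(\log N)$-bit rewards.

Two such instances and one from Lemma 2 cover all times from zero onward. Appendix C gives the proofs. Evaluating Theorem 2 at its last iteration yields the following.

**Corollary 1.** Fix $p>0$, integers $n\ge\kappa\ge C$, and an admissible schedule. Suppose that update (1) satisfies

$$\min_{k<K}\mathrm{gap}(\pi^k)\le B/K^p$$

for all $K\ge1$, all Boolean rewards, and all DAGs on $[n]$ of in-degree at most $\kappa$. Then $B\ge c\,2^{p\,2^{2^{c\kappa}}}$.

## 6 Conclusion

For unregularized BN-NPG, the fast rate on the fully connected DAG does not extend to nearby DAGs. In the worst case, one missing edge costs doubly exponential time and linearly many cost triply exponential time, both at constant accuracy. These bounds concern exact updates from the uniform policy with admissible step sizes. They say nothing about log-barrier updates or randomly drawn rewards. We do not prove matching upper bounds.

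## References

Alekh Agarwal, Sham M. Kakade, Jason D. Lee, and Gaurav Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *Journal of Machine Learning Research*, 22, 2021.

Ioannis Anagnostides, Ioannis Panageas, Nikolas Patris, and Tuomas Sandholm. (Doubly) exponential lower bounds for follow the regularized leader in potential games. arXiv:2601.23248, 2026.

Robert J. Aumann and Michael Maschler. *Repeated Games with Incomplete Information*. MIT Press, 1995.

Dingyang Chen and Qi Zhang. Context-aware Bayesian network actor-critic methods for cooperative multi-agent reinforcement learning. In *ICML*, 2023.

Dingyang Chen, Zhenyu Zhang, Yuan Ling, and Qi Zhang. Natural policy gradient for Bayesian network policies in Markov potential games. 2026.

Florian Jarre. On Nesterov's smooth Chebyshev–Rosenbrock function. *Optimization Methods and Software*, 28(3), 2013.

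Tingyi Lin, Qingyun Qian, Yichen Shi, and Jiazhuo Li. Does regret matching converge in potential games? arXiv:2612.30801, 2026.

Youbang Sun, Tao Liu, Ruida Zhou, P. R. Kumar, and Shahin Shahrampour. Provably fast convergence of independent natural policy gradient for Markov potential games. In *NeurIPS*, 2023.

Jianing Ye, Chenghao Li, Jianhao Wang, and Chongjie Zhang. Towards global optimality in cooperative MARL with the transformation and distillation framework. arXiv:2207.11143, 2023.

Runyu Zhang, Jincheng Mei, Bo Dai, Dale Schuurmans, and Na Li. On the global convergence rates of decentralized softmax gradient play in Markov potential games. In *NeurIPS*, 2022.

# Supplementary Materials

## A Proofs of the General Tools

Since $h_k\le1$, comparison with an integral gives

$$\sum_kh_ke^{-at_k}\le3/a\qquad(0<a\le1).\tag{5}$$

### A.1 Proof of Lemma 1

For $|I|<\ell$, update (1) reads

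$$\pi^{k+1}(a\mid I)=\pi^k(a\mid I)\,e^{h_k(U_{Ia}^k-U_I^k)}/Z_I^k,$$

where $Z_I^k$ normalizes. Set $\Lambda_I^K=\sum_{k<K}\log Z_I^k$. Multiplying along $z$ and over $k$ gives (2). Jensen's inequality and Hoeffding's lemma give

$$0\le\log Z_I^k\le h_k^2(U_{I1}^k-U_{I0}^k)^2/8.$$

It remains to show $\Lambda_I^K\le1+W^K$. The KL divergence of $\pi^{k+1}(\cdot\mid I)$ from $\pi^k(\cdot\mid I)$ is nonnegative, so

$$\sum_a\pi^{k+1}(a\mid I)U_{Ia}^k\ \ge\ U_I^k+h_k^{-1}\log Z_I^k\ \ge\ U_I^k+\log Z_I^k.$$

Let $w_k=W^{k+1}-W^k$. Strings of length $\ell$ satisfy $U_z^{k+1}\ge U_z^k-w_k$. Backward induction on $|I|$ therefore gives

$$U_I^{k+1}\ge U_I^k+\log Z_I^k-w_k.\tag{6}$$

Summing over $k$ proves (3). Finally, (2) and (3) give

$$\pi^K(\mathcal B)\le e^{\max_{z'\in\mathcal B}S_{z'}^K-S_\emptyset^K},\qquad\pi^K(z)\ge e^{S_z^K-S_\emptyset^K-|z|(2+W^K)},$$

and (4) follows. □

### A.2 Proof of Proposition 1

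Take $\ell=n$, so that $W^K=0$. Inequality (6) at $I=\emptyset$ gives monotonicity. At a maximizer $z$ of $r$, (2) and (3) give

$$0\ge\log\pi^K(z)\ge-2n+\sum_{k<K}h_k(\max r-\bar r(\pi^k)).\qquad\square$$

### A.3 Lemma 4

A *password* consists of the last $w$ agents, each of which sees all of its predecessors. Let $P$ be the product of their actions. We use a password to withhold a reward during the first iterations.

**Lemma 4 (Password).** Suppose that, after some history of the other agents, the reward is $\rho P$ with *stake* $\rho\in[0,1]$. Then the conditional probability $q_\rho^k$ of $P=1$ depends on that history only through $\rho$, and it is nondecreasing in $k$. Moreover,

$$\sum_kh_k\rho(1-q_\rho^k)\le2w,\qquad\rho(1-q_\rho^k)\le\frac{2w}{t_k},\qquad q_\rho^k\le\bar q^k:=\min\{1,2^{-w}e^{t_k}\},$$

and for $0<a\le1$,

$$\sum_kh_ke^{-at_k}\bar q^k\le(6/a)\,2^{-wa/2}.\tag{7}$$

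*Proof.* After this history, the password agents run (1) on a fully connected DAG with the fixed reward $\rho P$. Proposition 1 and (2) give every claim except (7). For (7), use $\bar q^k\le(2^{-w}e^{t_k})^{a/2}$ and (5). □

### A.4 Lemma 5

**Lemma 5 (Combining instances).** Place up to four instances on consecutive groups of agents, add any set of forward edges between different groups, and use the reward $\frac14\sum_jr_j$. If instance $j$ is $c$-hard on $\mathcal T_j$, the result is $c/4$-hard on $\{4t:t\in\bigcup_j\mathcal T_j\}$.

*Proof.* Suppose that every table ignores the parents in other groups, as it does at $k=0$. Then the groups are independent. For an agent of group $j$, the reward difference in (1) is one quarter of its difference in instance $j$, so the next tables also ignore the other groups. By induction, each group runs its own instance with steps $h_k/4$. Every deviation within a group keeps one quarter of its gain. □

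In particular, we may add groups of *idle* agents whose reward is zero.

### A.5 Lemma 6

**Lemma 6 (Boolean rewards).** An instance with $p$-bit rewards can be given rewards in $\{0,1\}$ by appending $2p$ agents and $p$ missing edges, without decreasing the gap at any iteration.

*Proof.* Append pairs of agents with actions $b_1,b_1',\dots,b_p,b_p'$. Each new agent sees all of its predecessors, except that $b_j'$ does not see $b_j$. Let $X=\sum_j2^{j-1}(b_j\oplus b_j')$, and use the reward $\mathbf 1\{X<2^pr(a)\}$.

Suppose that all new tables are uniform. Condition on the parents and the action of either agent of pair $j$. The XOR bits of pairs $j,\dots,p$ are then independent and uniform, so that agent's reward difference is zero. Hence the new tables stay uniform forever, and the expected reward given the original joint action $a$ is $r(a)$. The original agents have the same iterates and the same deviation gains as before. □

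## B Proof of the Lower Bound for One Missing Edge

### B.1 The instance

**A pulse.** For $s>0$, define

$$\Theta(s)=\int_0^s\Big(\sigma(-u)-\frac14\Big)du=\log(2\sigma(s))-\frac s4,\qquad Y(s)=\sigma(\Theta(s)),\qquad\bar Y(s)=\frac1s\int_0^sY(u)\,du.$$

The function $Y$ is 1-Lipschitz. It increases from $1/2$ to a unique maximum at $s_*=\log3$ and then decreases to $0$. Its running mean $\bar Y$ extends continuously to $[0,\infty]$, with endpoint values $1/2$ and $0$, and is everywhere below $Y(s_*)$. Hence

$$1/2<\bar Y(s_*)\le\sup\bar Y<Y(s_*).$$

We can therefore fix, in this order, a dyadic $v$, a small dyadic $\epsilon>0$, numbers $0<s_1<s_*<s_2$, and a power of two $R\ge4$ such that:

- **(P1)** $\bar Y(s)\le v-5\epsilon$ for all $s$.
- **(P2)** $Y(s)\ge v+5\epsilon$ and $\bar Y(s)\ge\frac12+5\epsilon$ for $s\in[s_1,s_2]$.
- **(P3)** $\bar Y(s)\le\frac12+\epsilon$ for $s\le s_2/R$ and for $s\ge Rs_1$.

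Next fix a power of two $J\ge Rs_2/(s_2-s_1)$. Finally, fix a small dyadic $\delta_0>0$ and a large integer $w$ with

$$\delta_0+(J+2)\delta_0^2\le\frac\epsilon2,\qquad\frac{\delta_0}2+\frac{3\delta_0}\epsilon+\frac6\epsilon2^{-w\epsilon/2}\le\epsilon.\tag{8}$$

All of these are absolute constants.

**Messages.** Let $b=\lceil\log_2d\rceil$ and $M=b+2^d$. A message $\mu\le b$ has codeword $0^{\mu-1}1$. The other $2^d$ messages have codewords consisting of $0^b$ followed by $d$ bits. This prefix code is complete, and the codeword of $\mu$ has length at most $2^\mu$. Define the rates

$$\delta_{j,\mu}=\delta_0\,\frac jJ\,R^{-\mu}\qquad(j\in[J],\ \mu\in[M]).$$

**Agents.** In order, the agents are:

1. a hidden agent $H$;
2. flags $F=(F_1,\dots,F_J)$;
3. $m-J-1\ge b+d$ message agents, whose actions begin with the codeword of a unique $\mu$;
4. a receiver $B$;
5. a helper $D$;
6. a password of $w$ agents.

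We use the same letter for an agent and its action. The only missing edge is $(H,B)=(1,1+m)$. The first $\ell=m$ agents are the selectors.

**Rewards.** Let $\mathbf e_j$ be the $j$th unit vector.

| $H$ | $F$ | Reward |
|---|---|---|
| 1 | $0$ | $v$ |
| 1 | $\mathbf e_j$ | $BP$ |
| 1 | any other | $0$ |
| 0 | $\mathbf e_j$ | $v-2\epsilon-\delta_{j,\mu}\big(B/4+(1-B)(1-D)\big)$ |
| 0 | any other | $v-2\epsilon$ |

These are $O(2^d)$-bit rewards in $[0,1]$.

Flipping a message bit that comes after the end of the codeword preserves the reward and the information structure. The uniform start and update (1) respect this symmetry. Such bits therefore stay uniform and affect no other table entry or conditional value.

### B.2 Lemma 7

Fix $(j,\mu)$ and write $\delta=\delta_{j,\mu}$. At the receiver's entry for $(\mathbf e_j,\mu)$, let $\theta^k$ be the logit, let $y^k=\sigma(\theta^k)$, and let $\beta^k$ be the conditional probability of $H=1$.

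After $H=0$ and $B=0$, the helper's logit is exactly $\delta t_k$. With $q^k=q_1^k$ from Lemma 4, we obtain

$$U_{1,\mathbf e_j,\mu}^k=q^ky^k,\qquad U_{0,\mathbf e_j,\mu}^k=v-2\epsilon-\delta\Big(\frac{y^k}4+(1-y^k)\sigma(-\delta t_k)\Big),\tag{9}$$

$$\theta^{k+1}=\theta^k+h_k\Big[(1-\beta^k)\,\delta\Big(\sigma(-\delta t_k)-\frac14\Big)+\beta^kq^k\Big].\tag{10}$$

**Lemma 7 (The receiver follows the pulse).** For all $K$,

$$|\theta^K-\Theta(\delta t_K)|\le\epsilon,\qquad\Big|\sum_{k<K}h_ky^k-t_K\bar Y(\delta t_K)\Big|\le\epsilon t_K,\qquad\beta^K\le e^{-\epsilon t_K}.$$

Moreover, $W^K=O(\log(2+t_K))$.

*Proof.* The three inequalities hold at $K=0$. Assume them for all $k<K$.

*First inequality.* The function $\sigma(-u)$ is monotone with total variation $1/2$ on $[0,\infty)$. So the Riemann sum $\sum_{k<K}h_k\delta(\sigma(-\delta t_k)-\frac14)$ is within $\delta/2$ of $\Theta(\delta t_K)$. The remaining terms of (10) total at most $\sum_kh_ke^{-\epsilon t_k}(\delta+\bar q^k)$ in absolute value. Now apply (5), (7) and (8).

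*Second inequality.* For $k<K$ and $t\in[t_k,t_{k+1}]$, we have $|y^k-Y(\delta t)|\le\epsilon/4+\delta_0\le\epsilon$. Integrate over $[0,t_K]$.

*Third inequality.* The second inequality, (P1) and (9) give

$$S_{1,\mathbf e_j,\mu}^K\le(v-4\epsilon)t_K,\qquad S_{0,\mathbf e_j,\mu}^K\ge(v-2\epsilon-\delta_0)t_K.\tag{11}$$

We bound $|U_{I1}^k-U_{I0}^k|$ at the nonempty proper prefixes $I$ of a selector string $(0,\mathbf e_j,\mu)$.

- At the $J$ flag decisions, it is at most $\delta_0$.
- After $p$ bits of an unfinished codeword, every possible message $\mu'$ has $2^{\mu'}\ge p+1$. Since $R\ge4$, the difference is at most $\delta_0/(p+1)^2$.
- After the codeword ends, it is zero.

By (3), the corresponding terms $\Lambda_I^K$ total at most $(J+2)\delta_0^2t_K$. Apply (2) to two selector strings that differ only in $H$. The term $\Lambda_\emptyset^K$ cancels, and

$$\log\frac{\beta^K}{1-\beta^K}\le\big(-2\epsilon+\delta_0+(J+2)\delta_0^2\big)t_K\le-\epsilon t_K.$$

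This closes the induction.

*Variation.* By (10), $|\theta^{k+1}-\theta^k|\le h_k(\delta+e^{-\epsilon t_k})$. By the first inequality, $\sigma'\le\min\{1,6e^{-\delta t_k/4}\}$ between these two logits. Thus

$$|y^{k+1}-y^k|\le h_k\big(6\delta e^{-\delta t_k/4}+e^{-\epsilon t_k}\big)=O\big(h_k/(1+t_k)\big),$$

uniformly in $\delta\le1$. The change in $\sigma(-\delta t_k)$ is at most $h_k\delta e^{-\delta t_k}$, which obeys the same bound. The sequence $q^k$ is monotone and common to all messages. Summing the changes in (9) gives the bound on $W^K$. □

### B.3 Proof of Lemma 2

Let $t=t_K$ satisfy $s_2R/\delta_0\le t\le2^{2^d}$. In this proof, $o(1)$ tends to zero as $t\to\infty$, uniformly in $d$, $m$ and the schedule.

**The current reward is near $v$.** The string $z=10^J$ has $S_z^K=vt$. By (11) and the reward table, every selector string $z'$ not extending it has $S_{z'}^K\le(v-2\epsilon)t$. Lemma 7 and (4) give $\pi^K(10^J)=1-o(1)$. Hence $\bar r(\pi^K)=v+o(1)$.

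**Some message is near its peak.** Choose $\mu\in[M]$ with $t\delta_0R^{-\mu}\in[s_2,Rs_2]$. By the choice of $J$, some $j\in[J]$ has $\delta_{j,\mu}t\in[s_1,s_2]$. Also $t\ge4^\mu$, so the codeword of $\mu$ has length at most $\sqrt t$.

Now let $z$ be $(1,\mathbf e_j)$ followed by this codeword. By (P2) and Lemmas 4 and 7,

$$S_z^K\ge(\tfrac12+4\epsilon)t-2w,\qquad U_z^K\ge v+4\epsilon-o(1).$$

**One deviation reaches that message.** Consider a selector string $z'$ that extends $10^{j-1}1$ but not $z$. Either it has reward zero, or it carries a message $\mu'\ne\mu$ under the flags $\mathbf e_j$. In the latter case, $\delta_{j,\mu'}t\le s_2/R$ or $\delta_{j,\mu'}t\ge Rs_1$. So (P3) and Lemma 7 give $S_{z'}^K\le(\frac12+2\epsilon)t$.

By (4), the total probability of these strings, divided by $\pi^K(z)$, is at most

$$\exp\big(-2\epsilon t+2w+(1+J+\sqrt t)\,O(\log t)\big)=o(1).$$

If agent $F_j$ deviates to always playing 1, play therefore begins with $z$ with probability $1-o(1)$. The gain is at least $4\epsilon-o(1)$. Thus the instance is $\epsilon$-hard on $[t_0,2^{2^d}]$ for an absolute constant $t_0$.

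**The initial period.** The one-agent instance $r(a)=a$ has gap $\sigma(-t_k)$, so it is $\sigma(-t_0)$-hard on $[0,t_0]$. Append it by Lemma 5, with all edges between the two groups. □

### B.4 Proof of Theorem 1

Take the largest $d$ that Lemma 2 allows for the given $m$. Then $2^d=\Omega(2^m/m)$. By Lemma 5, place $i-1$ idle agents before the instance and enough idle agents after it to reach $n$, including every new forward edge. The only missing edge is $(i,i+m)$. The theorem follows because $t_k\le k$. □

## C Proof of the Lower Bound for Boolean Rewards

In this appendix, $N$ is a large power of two, and $o(1)$ tends to zero as $N\to\infty$, uniformly in everything else.

### C.1 Lemma 8

We first study a system of $N+3$ *units* with values $x_u=\sigma(\theta_u)$. Units 1 and 2 are clocks, units $3,\dots,N+2$ double an angle, and unit $g=N+3$ is a gate. Put $y_0=x_2/2$, and $y_j=2x_{j+2}-1$ for $j\in[N]$. The drifts are

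$$f_1=-x_1,\qquad f_2=-x_1x_2,\qquad f_{j+2}=4y_{j-1}^2-\tfrac12-y_j,\qquad f_g=\zeta-x_2.$$

The output is read through the polynomials

$$p_\pm(y)=\tfrac12+\tfrac1{16}\big(\tfrac12\pm2y-4y^2\big).$$

On $[-1,1]$ they take values in $[\frac5{32},\frac{35}{64}]$. They also satisfy

$$p_\pm(\tfrac12\cos\Psi)=\tfrac12\pm\tfrac1{16}\cos\Psi-\tfrac1{32}\cos2\Psi,\qquad\max_\pm p_\pm(y)\ge\tfrac{17}{32}\quad\text{for }|y|\le\tfrac12.\tag{12}$$

So each has mean $1/2$ over a period, while the larger of the two is always at least $17/32$.

**Lemma 8 (A long oscillation).** There are a constant $C_0$ and, for every large $N$, an integer power of two $\zeta\asymp1/N$ with the following property. Let $\alpha_k\in(0,1]$ and $\tau_k=\sum_{k'<k}\alpha_{k'}$, with $\tau_K\le\exp(2^{N/3})$. Suppose that $\theta^0=0$ and, for $k<K$,

$$\theta_u^{k+1}=\theta_u^k+\alpha_kf_u(x^k)+\xi_u^k,\qquad|\xi_u^k|\le\bar\xi^k,$$

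where $\sum_{k<K}\bar\xi^k\le1$, and $\bar\xi^k\le\alpha_ke^{-\tau_k}$ whenever $\tau_k\ge1$. Then:

**(a)** $\sum_{k<K}\alpha_kx_g^k\,p_\pm(y_N^k)\le(\frac12+o(1))\tau_K$ for both signs.

**(b)** If $\tau_K\ge e^{C_0N}$, then $x_g^K=1-o(1)$ and $|y_N^K|\le\frac12+o(1)$.

*Proof.* **The clocks.** For $u=1,2$, let $\tilde\theta_u^k=\theta_u^k-\sum_{k'<k}\xi_u^{k'}$. This sequence decreases from 0, so $\theta_u^k\le1$ and $x_u^k\asymp e^{\tilde\theta_u^k}$.

The increment of $e^{-\tilde\theta_1^k}$ is $e^{-\tilde\theta_1^k}(e^{\alpha_kx_1^k}-1)\asymp\alpha_k$. Likewise, the increment of $e^{-\tilde\theta_2^k}$ is $\asymp\alpha_kx_1^k$. Summing gives

$$x_1^k\asymp\frac1{1+\tau_k},\qquad x_2^k\asymp\frac1{\log(e+\tau_k)}.\tag{13}$$

Let $\chi=\arccos\circ\,\sigma$ and $\varphi^k=\chi(\theta_2^k)$. We have $-\chi'=\sigma\sqrt{(1-\sigma)/(1+\sigma)}$. So on $(-\infty,1]$, $-\chi'\asymp\sigma$ and $\log(-\chi')$ is Lipschitz. Once $\tau_k\ge1$, each of $\theta_1$, $\theta_2$ and $\varphi$ changes by $O(\alpha_k/\tau_k)$ in step $k$.

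**Angle doubling.** Define the targets $\hat y_j^k=\frac12\cos(2^j\varphi^k)$. They satisfy $\hat y_0=y_0$ and $\hat y_j=4\hat y_{j-1}^2-\frac12$. Set $\epsilon_j=128^{j-2N}$ and $T_0=e^{11N}$. We show by induction on $j\le N$ that

$$|y_j^k-\hat y_j^k|\le\epsilon_j\quad\text{whenever }\tau_k\ge T_j,\tag{14}$$

for thresholds with $T_{j-1}\le T_j=O(T_{j-1})$. The case $j=0$ is exact.

For $j\ge1$, define $\hat\theta^k\in[-\log3,\log3]$ by $2\sigma(\hat\theta^k)-1=\hat y_j^k$, and let $E^k=\theta_{j+2}^k-\hat\theta^k$. Suppose that $\tau_k\ge T_{j-1}$. Then $4y_{j-1}^2-\frac12$ is within $6\epsilon_{j-1}$ of $\hat y_j$. Also

$$|\hat\theta^{k+1}-\hat\theta^k|+\bar\xi^k=O(2^N\alpha_k/\tau_k)\le\alpha_k\epsilon_0,$$

because $2^{15N}=o(e^{11N})$.

The slope of $2\sigma-1$ is at most $1/2$ everywhere, and at least $1/6$ on $[-1-\log3,1+\log3]$. So $y_j^k-\hat y_j^k$ has the sign of $E^k$, and its magnitude lies between $\frac16\min\{|E^k|,1\}$ and $\frac12|E^k|$. Therefore

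$$|E^{k+1}|\le|E^k|-\frac{\alpha_k}6\min\{|E^k|,1\}+7\alpha_k\epsilon_{j-1}.$$

The drifts are bounded, so $|E^k|=O(T_{j-1})$ when $\tau_k$ first reaches $T_{j-1}$. While $|E^k|>1$, it falls by at least $\alpha_k/12$ per step. Once it is at most 1 it stays so, and

$$|E^{k+1}|-42\epsilon_{j-1}\le(1-\alpha_k/6)\big(|E^k|-42\epsilon_{j-1}\big).$$

After a further time $O(N)$, we have $|E^k|\le43\epsilon_{j-1}\le\epsilon_j$. This proves (14).

In particular, there is a constant $C_1\ge11$, independent of $\zeta$, such that

$$y_N^k=\tfrac12\cos\Psi^k+o(1)\quad\text{for }\tau_k\ge e^{C_1N},\qquad\text{where }\Psi^k=2^N\varphi^k.\tag{15}$$

**Averaging.** Let $\omega^k=-2^N\chi'(\theta_2^k)\,x_1^kx_2^k$. For $e^{C_1N}\le\tau_k\le\exp(2^{N/3})$, (13) gives

$$\omega^k\asymp\frac{2^N}{\tau_k\log^2\tau_k},\qquad\text{so}\qquad\omega^k=o(1),\quad\frac1{\omega^k}=o(\tau_k).$$

In this range $\bar\xi^k=o(\alpha_kx_1^kx_2^k)$. Hence

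$$\Psi^{k+1}-\Psi^k=(1+o(1))\alpha_k\omega^k,\qquad\omega^{k+1}/\omega^k=1+O(\alpha_k/\tau_k).$$

For $a\in\{1,2\}$, Taylor's theorem now gives

$$\frac{\sin a\Psi^{k+1}}{a\omega^{k+1}}-\frac{\sin a\Psi^k}{a\omega^k}=\alpha_k\big(\cos a\Psi^k+o(1)\big).$$

Sum over all $k<K$ with $\tau_k\ge e^{C_1N}$. The left side telescopes to $o(\tau_K)$, so $\sum\alpha_k\cos a\Psi^k=o(\tau_K)$. By (12) and (15), over these same indices,

$$\sum\alpha_k\big(p_\pm(y_N^k)-\tfrac12\big)=o(\tau_K).\tag{16}$$

**The gate.** By (13), we can choose $\zeta\asymp1/N$ so that $x_2^k\ge\zeta$ while $\tau_k<e^{C_1N}$. During this period $\theta_g^k\le1$, and so

$$x_g^k\,p_\pm(y_N^k)\le\tfrac34\cdot\tfrac{35}{64}<\tfrac12.$$

Afterwards, use $x_g^k\le1$ and (16). This proves (a).

By (13) again, $x_2^k\le\zeta/2$ once $\tau_k\ge e^{C_2N}$, for some constant $C_2\ge C_1$. From then on,

$$\theta_g^k\ge-e^{C_2N}-2+\tfrac\zeta2(\tau_k-e^{C_2N}-1).$$

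Together with (15), this proves (b) for $C_0=C_2+1$. □

### B.2 Proof of Lemma 3

**Agents.** The selectors are two flags followed by two registers, called *even* and *odd*, of $\log_2N+1$ agents each. Thus $\ell=2\log_2N+4$, and each register holds an integer in $[0,2N)$.

Next come four *readers*, a pair for each register. The parents of a reader are exactly the agents of its register. Last comes a password of $w=2^{12}\ell$ agents. All missing edges end at readers, so there are $O(\log N)$ of them.

The reward will be symmetric within each pair, so the two readers of a pair always have the same table. Unit $u$ is the entry at address $u$ of the pair that has the parity of $u$. Its value $x_u$ is the probability of action 1 there.

Unit $u$ has *input* $\iota(u)=u-1$, except that $\iota(g)=2$. The input is smaller than $u$ and has the opposite parity. The input 0 of unit 1 is a dummy address.

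**Rewards.** For a polynomial $A(x)=c_0+c_1x+c_2x^2$, put

$$\tilde A(b,b')=c_0+c_1(b+b')/2+c_2bb'.$$

For independent bits of mean $x$, its expectation is $A(x)$.

Every drift has the form $f_u=A_u(x_{\iota(u)})-B_u(x_{\iota(u)})x_u$. Here $A_u$ and $B_u$ have degree at most 2 and bounded coefficients, and $A_1=0$, $B_1=1$. Define

$$\Gamma_u=(a+a')\tilde A_u(b,b')-aa'\tilde B_u(b,b'),$$

where $a,a'$ are the actions of the pair with the parity of $u$, and $b,b'$ are those of the other pair.

Let $\tilde p_\pm$ be obtained in the same way from $x\mapsto p_\pm(2x-1)$. Its values are $\frac5{32}$, $\frac{13}{32}$ and $\frac{25}{32}$. Let $\rho_\pm$ be $\tilde p_\pm$ of the even pair's actions, multiplied by the average action of the odd pair. These stakes take at most six nonzero values.

Set $v=\frac{33}{64}$, $\Delta=\frac1{512N}$ and $s=N^{-2}$. The reward is given by the following table, and it is zero after every other selector string.

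| Selector string | Flags | Registers | Reward |
|---|---|---|---|
| Home | 00 | $0$ and $0$ | $v$ |
| Driver $z_u$, $1\le u\le N+3$ | 00 | $u$ and $\iota(u)$, placed by parity | $v-u\Delta+s\Gamma_u$ |
| Decoy $z_+$ | 10 | even $N+2$, odd $g$ | $\rho_+P$ |
| Decoy $z_-$ | 01 | even $N+2$, odd $g$ | $\rho_-P$ |

These are $O(\log N)$-bit rewards in $[0,1]$. Given the selector string, the four readers are independent. So Lemma 4 gives

$$U_{z_u}^k=v-u\Delta+O(s),\qquad0\le x_g^k\,p_\pm(y_N^k)-U_{z_\pm}^k\le2w/t_k.\tag{17}$$

**Each unit is controlled by its driver.** Say that a selector string *addresses* $u$ if the register with the parity of $u$ holds $u$. The update of unit $u$ averages the reader's reward difference over these strings, weighted by their conditional probabilities. That difference is:

- exactly $sf_u(x^k)$ at $z_u$;
- $O(s)$ at another driver $z_{u'}$, where necessarily $\iota(u')=u$ and so $u'>u$;
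- at most $\bar q^k$ in absolute value at a decoy;
- zero at every other string.

We claim that, while $t_k\le\exp(2^{N/3})$, every $z\ne z_u$ that addresses $u$ satisfies

$$\frac{\pi^k(z)}{\pi^k(z_u)}\le\begin{cases}\exp(9\ell-t_k/128)&\text{if }z\text{ is a decoy},\\ \exp(9\ell-\Delta t_k/2)&\text{otherwise.}\end{cases}\tag{18}$$

This holds at $k=0$. Assume it for all $k<K$. Then the units obey the recursion of Lemma 8 with $\alpha_k=sh_k$, $\tau_k=st_k$, and

$$\bar\xi^k=h_k\Big(C's\min\{1,e^{10\ell-\Delta t_k/2}\}+2e^{9\ell-t_k/128}\,\bar q^k\Big)$$

for an absolute constant $C'$.

We check the two conditions on $\bar\xi^k$. By (5) and (7),

$$\sum_k\bar\xi^k=O(s\ell/\Delta)+O(e^{9\ell}2^{-16\ell})=o(1).$$

If $\tau_k\ge1$, then $t_k\ge N^2$, and $\Delta t_k$ dominates both $\ell$ and $st_k$. So $\bar\xi^k\le sh_ke^{-st_k}$ for large $N$. Lemma 8(a) and (17) therefore give

$$S_{z_\pm}^K\le(\tfrac12+o(1))t_K.\tag{19}$$

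Next we bound $W^K$. Each $U_z^k$ depends on at most four reader probabilities, and each of them changes by at most $\frac14(O(sh_k)+\bar\xi^k)$ in step $k$. The six monotone password probabilities have total variation at most 6. Thus $W^K\le7+O(st_K)$, and (4) becomes

$$\frac{\pi^K(\mathcal B)}{\pi^K(z)}\le\exp\Big(\max_{z'\in\mathcal B}S_{z'}^K-S_z^K+9\ell+o(\Delta)\,t_K\Big).\tag{20}$$

By (17), $S_{z_u}^K\ge(\frac12+\frac3{256}-O(s))t_K$. For $u'>u$ we also have $S_{z_{u'}}^K-S_{z_u}^K\le-(\Delta-O(s))t_K$. Every other string that addresses $u$ is a decoy, covered by (19), or has reward zero. Substituting these bounds in (20) proves (18) at $K$ and closes the induction.

**The gap.** Let $e^{(C_0+1)N}\le t_K\le\exp(2^{N/3})$. Home has cumulative value $vt_K$, and every other string has at most $(v-\Delta+O(s))t_K$. By (20), home has probability $1-o(1)$. Hence $\bar r(\pi^K)=v+o(1)$.

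If $k\le K$ and $t_k\ge t_K/2$, then $\tau_k\ge e^{C_0N}$. Lemma 8(b) and (17) then give

$$U_{z_\pm}^k=p_\pm(y_N^k)-o(1)\ge\tfrac18.$$

So $S_{z_\pm}^K\ge t_K/20$. All other strings with a raised flag have reward zero. By (20), $z_+$ has conditional probability $1-o(1)$ after the prefix 1, and so does $z_-$ after the prefix 01.

Either flag agent can therefore reach its decoy with probability $1-o(1)$ by always playing 1. By (12) and Lemma 8(b), one of the two decoys has value at least $\frac{17}{32}-o(1)$. Hence

$$\mathrm{gap}(\pi^K)\ge\tfrac{17}{32}-\tfrac{33}{64}-o(1)\ge\tfrac1{100}.\qquad\square$$

### C.3 Proof of Theorem 2

Let $m$ be a large integer and let $C$ be the constant of Lemma 3. Set $N_2=2^m$. Let $N_1$ be the least power of two that is at least $4m$, and let $d$ be the least integer with $2^{2^d}\ge e^{CN_1}$. Then $2^d=O(m)$ and $\exp(2^{N_1/3})\ge e^{CN_2}$. So the three intervals

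$$[0,2^{2^d}],\qquad[e^{CN_1},\exp(2^{N_1/3})],\qquad[e^{CN_2},\exp(2^{N_2/3})]$$

cover $[0,\exp(2^{2^m/3})]$.

Take the smallest instance that Lemma 2 provides for $d$, and the instances of Lemma 3 for $N_1$ and $N_2$. Combine them by Lemma 5, with all edges between groups. The rewards have $O(m)$ bits, so Lemma 6 gives a Boolean instance with $O(m)$ agents and $O(m)$ missing edges. It is $c$-hard on $[0,\exp(2^{2^m/3})]$ for an absolute constant $c>0$.

Choose $m=\Omega(L)$ so that both counts are at most $L$, and append idle agents by Lemma 5 to reach $n$. Giving the idle agents all incoming edges leaves at most $L$ missing edges. Giving them no edges leaves maximum in-degree at most $L$. Their tables stay uniform and they contribute no reward, so this last step needs no rescaling and the reward remains Boolean. Since $t_k\le k$, both statements of the theorem follow. □
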